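# The Exact Minimax Regret of Finite Partial-Monitoring Games: Ties, Information Acquisition, and a Limit Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandit problems, the optimal regret is known down to its leading constant, which is the value of an information-acquisition program. For adversarial problems with partial feedback, the classification theorem gives only the order. Every finite game that is neither trivial nor hopeless has minimax regret $R_T=\Theta(T^\rho)$, with $\rho=1/2$ or $\rho=2/3$.

We determine the leading constant for every such game, for pseudo-regret against an adaptive adversary. The ratio $R_T/T^\rho$ converges to the maximum of the unique solution of an explicit Hamilton–Jacobi equation on a simplex. The same solution describes all achievable trade-offs between comparators. No nondegeneracy assumption is needed. The result covers finite-action linear bandits, semi-bandits, strongly and weakly observable feedback graphs, and dynamic pricing.

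When actions can be tied by an outcome distribution of full support, the equation is a second-order PDE. Its nonlinearity is an optimal-design problem for $\rho=1/2$ and an information-acquisition program for $\rho=2/3$. We obtain explicit constants for the revealing-action game, apple tasting, and dynamic pricing with three prices. For $K$ arms with paid queries, the constant is asymptotic to $(3K)^{1/3}$. Finally, the exact constant can be attained together with logarithmic regret in the stochastic regime.

## 1 Introduction

A best-of-both-worlds (BOBW) algorithm is measured against two benchmarks, and only the stochastic one is known exactly. In a stochastic linear bandit, the optimal regret is asymptotic to $c^*\log T$. Here $c^*$ is the least regret cost of collecting enough information to rule out every suboptimal action [LS17]. Zhao and Tan [ZT26] recently gave a follow-the-regularized-leader (FTRL) algorithm whose stochastic regret scales with this *information-acquisition complexity*. Its adversarial guarantee, $O(\sqrt{dT\log K})$, is a worst case over all sets of $K$ actions in $\mathbb R^d$. This paper supplies an exact adversarial benchmark, for finite-action linear bandits and for every other finite feedback model.

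The natural framework is partial monitoring, in which both the loss and the observation are arbitrary functions of the action and a hidden outcome. The stochastic constant is known in this generality [KHN15]. On the adversarial side, the classification theorem [BFPRS14, LS19a, LS19b] shows that the minimax regret is $0$, $\Theta(T^{1/2})$, $\Theta(T^{2/3})$ or $\Theta(T)$. The information ratio and the decision-estimation coefficient explain these exponents [Lat22, FRSS22], but they do not identify the leading constant.

> **Motivating Question 1 (Leading constant).** Does the normalized minimax regret of every finite game converge, and to what?

In games with regret of order $T^{2/3}$, the learner must buy information with suboptimal actions, as it does in the program defining $c^*$.

> **Motivating Question 2 (Information acquisition).** Is the adversarial constant also governed by an information-acquisition program?

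Existing BOBW algorithms match the adversarial benchmark only up to constant or logarithmic factors.

> **Motivating Question 3 (Both worlds).** Is the exact adversarial constant compatible with logarithmic stochastic regret?

### 1.1 Overview of the Main Results

We use the adversarial regime of [ZT26]. The environment may react to the past, and the comparator is fixed outside the expectation.

| | Feedback | Result on adversarial minimax regret |
|---|---|---|
| [Cov66, DK20] | full information (experts) | exact constant |
| [BFPRS14, LS19a, LS19b] | all finite games | order in $T$ |
| [Lat22, FRSS22] | general | bounds without matching constants |
| [BEZ23] | a bandit-type model | upper and lower bounds from a PDE |
| **Theorem 3.4** | **all finite games** | **exact constant** |

**Question 1: The Leading Constant.**

**Theorem 1.1 (informal version of Theorem 3.4).** *For every finite game with $R_T=\Theta(T^\rho)$ and $\rho\in\{1/2,2/3\}$, there is an explicit operator $\mathcal H$ such that $\rho f=\mathcal H[f]$ has a unique solution on the simplex of comparators, and*
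$$\lim_{T\to\infty}R_T/T^\rho=\max f .$$

**Question 2: Information Acquisition.** Suppose $\rho=2/3$ and ties occur at distributions of full support. Then $\mathcal H=\sup_q\sqrt{2c^*}$, where $c^*$ is an information-acquisition program at the tie $q$ (Proposition 4.1). Its accuracy requirement is set by the curvature of $f$, in place of the gaps. Corollary 4.2 gives the following constants.

| Game | $\rho$ | $\lim R_T/T^\rho$ |
|---|---|---|
| Revealing action | $2/3$ | $(9/(2\pi^2))^{1/3}$ |
| Three prices, cost $h$ for a failed sale | $2/3$ | $(18h^2/\pi^2)^{1/3}/(2+h)$ |
| $K$ arms with paid queries | $2/3$ | $(3K)^{1/3}-O(1)$ |
| Apple tasting | $1/2$ | an explicit integral, about $0.71$ |

**Question 3: Both Worlds.** A short detect-and-switch argument attains adversarial regret $R_T+O(T^{1/3})$ and stochastic regret $O(\log T)$ (Corollary 5.1).

### 1.2 Main Techniques

The minimax regret obeys the classical recursion for repeated games with incomplete information [AM95, DM96]. Its state is a posterior over comparators. We pass to the limit in this recursion by the method of Barles and Souganidis [BS91]. Three obstacles arise.

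**Challenge 1: The Boundary of the Simplex.** The limit operator differs from face to face, so a comparator of tiny probability might have a large effect.

- **Technique 1: absorbing a comparator.** We mix its outcome distribution into those of the other comparators and pay for the change with a Tsallis potential. This gives a Hölder estimate that is uniform in the horizon.

**Challenge 2: The One-Round Game Has No Fixed Center.** The adversary can tie actions on a whole polytope of distributions. That polytope may lie on the boundary of the outcome simplex, where some signals vanish.

- **Technique 2: reduction to a perturbation of a tie.** Concavity moves the adversary to the relative interior of the polytope. Hoffman's error bound and a projection then leave a perturbation of exactly the critical size.

**Challenge 3: Uniqueness.** The operator is of max–min type, is singular in the Hessian, and can contain nonlocal terms.

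- **Technique 3: doubling with the Hellinger distance.** This penalty is linear under a simultaneous Bayes update of both its arguments. It therefore adds nothing to the price of information.

## 2 Preliminaries

A game has finite sets of actions $\mathcal A$, outcomes $\mathcal Z$ and signals $\Sigma$. It is specified by vectors $\ell_a\in\mathbb R^{\mathcal Z}$ and $P_{a\sigma}\in[0,1]^{\mathcal Z}$, with $\sum_\sigma P_{a\sigma}=\mathbf 1$.

In round $t$, the environment picks $z_t$ and the learner simultaneously picks $A_t$. Both may randomize. The learner loses $\ell_{A_t}(z_t)$ and sees only a signal $\sigma_t$, which equals $\sigma$ with probability $P_{A_t\sigma}(z_t)$. The horizon is known. Define
$$\operatorname{Reg}_T(u)=\mathbb E\sum_{t=1}^T\big(\ell_{A_t}(z_t)-\ell_u(z_t)\big).$$

**Regime of the Environment.** In the adversarial regime, $z_t$ may depend on all past outcomes, actions and signals. The minimax regret is
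$$R_T=\min_{\text{policy}}\ \max_{\text{environment}}\ \max_{u\in\mathcal A}\operatorname{Reg}_T(u).$$
In the stochastic regime, the outcomes are i.i.d.

For a finite-action linear bandit, let $\mathcal Z$ be the vertices of $\{\theta:\max_a|a^\top\theta|\le1\}$, and use a $\pm1$ signal with mean $a^\top\theta$. Allowing arbitrary feedback in $[-1,1]$ with this mean does not change $R_T$, because the learner can round it at random. The same rounding handles feedback graphs and semi-bandits with losses in $[0,1]$.

**Notation.** Write $\mathcal P(S)$ for the probability vectors on $S$, and $\mathcal P^\circ(S)$ for the strictly positive ones. For $\xi\in\mathbb R^{\mathcal Z}$, write $\ell_a\xi$ and $P_{a\sigma}\xi$ for inner products, and put $\|P_a\xi\|=\sum_\sigma|P_{a\sigma}\xi|$. The gap of $a$ under $q\in\mathcal P(\mathcal Z)$ is $\Delta_a(q)=\ell_aq-\min_b\ell_bq$.

For a vector $x$ indexed by actions, put $\ell_x=\sum_ux_u\ell_u$. The norm $|x|$ is the $\ell_1$ norm, and $x\circ w$ is the coordinatewise product. *Homogeneous* means positively homogeneous of degree one. Functions on a simplex are extended homogeneously to the orthant. Constants $C$ depend only on the game.

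**Easy and Hard Games.** Let $\mathcal L=\operatorname{conv}\{\ell_a\}+\mathbb R_+^{\mathcal Z}$, and let $\mathcal U$ contain one action for each vertex of $\mathcal L$. It suffices to consider comparators in $\mathcal U$. We assume that $|\mathcal U|\ge2$ and that
$$\ell_u-\ell_{u'}\in\operatorname{span}\{P_{a\sigma}:a\in\mathcal A,\ \sigma\in\Sigma\}\qquad(u,u'\in\mathcal U).$$
The excluded games have zero or linear regret.

The game is *easy* if, for every bounded edge $[\ell_u,\ell_{u'}]$ of $\mathcal L$, this inclusion holds using only the actions $a$ with $\ell_a$ on that edge. Otherwise it is *hard*. These are the usual global and local observability conditions. Put
$$(\rho,\alpha)=(1/2,\,1)\ \text{ for easy games},\qquad(\rho,\alpha)=(2/3,\,1/2)\ \text{ for hard games}.$$
In both cases $\alpha\rho=1-\rho$.

**Lemma 2.1.** *Let $b\in\mathcal U$ be optimal for $q$, and let $u\in\mathcal U$. Then for all $\xi\in\mathbb R^{\mathcal Z}$,*
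$$|(\ell_u-\ell_b)\xi|\le C\max_a\|P_a\xi\|.$$
*In easy games, the maximum may be restricted to actions with $\Delta_a(q)\le\Delta_u(q)$.*

*Proof.* The first claim follows from the span assumption. For the second we use a monotone path, as in [LS19b]. The simplex method gives a path of bounded edges from $\ell_u$ to the optimal face, along which the loss under $q$ decreases. The vertices of that face are connected by bounded edges, so the path continues to $\ell_b$. Every action on these edges has gap at most $\Delta_u(q)$. Sum the loss differences along the path. ∎

**Ties.** For nonempty $S\subseteq\mathcal U$, define the polytope
$$\mathcal C_S=\{q\in\mathcal P(\mathcal Z):\Delta_u(q)=0\ \text{ for all }u\in S\}.$$
If it is nonempty, all $q$ in its relative interior $\mathcal C_S^\circ$ have the same support $\mathcal Z_S$ and the same set $\mathcal O_S\supseteq S$ of optimal actions. Every $q\in\mathcal C_S$ is supported in $\mathcal Z_S$ and makes every action of $\mathcal O_S$ optimal.

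## 3 General Finite Games

### 3.1 Algorithm

Suppose the comparator is drawn with weights $x$ and revealed only to the adversary. Given comparator $u$, the adversary draws the outcome from $\mu_u\in\mathcal P(\mathcal Z)$. Put
$$r_a(x,\mu)=\sum_ux_u(\ell_a-\ell_u)\mu_u,\qquad P_{a\sigma}\mu=(P_{a\sigma}\mu_u)_u .$$
After action $a$ and signal $\sigma$, the unnormalized posterior is $x\circ P_{a\sigma}\mu$. For continuous homogeneous $\psi$, define
$$\mathcal T\psi(x)=\max_\mu\min_a\Big\{r_a(x,\mu)+\sum_\sigma\psi(x\circ P_{a\sigma}\mu)\Big\}.\tag{3.1}$$
Let $v_0=0$ and $v_{n+1}=\mathcal Tv_n$. The FTRL potential of the regularizer $-v_n$ is
$$\Phi_n(L)=\max_{x\in\mathcal P(\mathcal U)}\{v_n(x)-\langle x,L\rangle\}.$$

**Algorithm 1.** Start with $L=0\in\mathbb R^{\mathcal U}$. In round $t$, with $n=T-t$:

1. Choose $p\in\mathcal P(\mathcal A)$ and $g:\mathcal A\times\Sigma\to\mathbb R^{\mathcal U}$ such that, for all $u$ and $z$,
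$$\sum_ap_a\Big[\ell_a(z)-\ell_u(z)+\sum_\sigma P_{a\sigma}(z)\big\{g_u(a,\sigma)+\Phi_n(L+g(a,\sigma))\big\}\Big]\le\Phi_{n+1}(L).\tag{3.2}$$
2. Play $A_t\sim p$ and add $g(A_t,\sigma_t)$ to $L$.

This is exploration by optimization [LS20, LG21] with a particular regularizer. Let $\mathcal W_n$ be the set of $\omega\in\mathbb R^{\mathcal U}$ for which some policy guarantees $\operatorname{Reg}_n(u)\le\omega_u$ for all $u$ and all environments.

**Proposition 3.1.** *Each $v_n$ is continuous, concave, homogeneous and coordinatewise nondecreasing, and $0\le v_n\le v_{n+1}$. Moreover,*
$$\mathcal W_n=\{\omega:\langle x,\omega\rangle\ge v_n(x)\ \text{ for all }x\in\mathcal P(\mathcal U)\},\qquad R_n=\max_{\mathcal P(\mathcal U)}v_n .$$
*Algorithm 1 is well defined and has regret at most $R_T$.*

This is the classical primal and dual recursion of [AM95, DM96], specialized to regret. Appendix B gives a proof. The new work is in finding its limit.

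### 3.2 The Limit Equation

Fix a nonempty $S\subseteq\mathcal U$ and $x\in\mathcal P^\circ(S)$.

**Definition 3.2 (Prices and test functions).** A *price* is a continuous, convex, homogeneous function $B:\mathbb R_+^S\to\mathbb R_+$ with $B(\mathbf 1)=0$. It must be $C^2$ near $\mathbf 1$, with $\ker\nabla^2B(\mathbf 1)=\mathbb R\mathbf 1$. A *test function at $x$ with price $B$* is a function $\phi$ on $\mathbb R_+^S$ satisfying
$$\phi(x\circ w)=\Lambda(w)-B(w)$$
for some linear $\Lambda$.

Thus $B(w)$ is the value that the adversary gives up through a signal with likelihood vector $w$.

A *direction* is a family $\delta=(\delta_u)_{u\in S}$ of zero-sum vectors in $\mathbb R^{\mathcal Z}$ that are nonnegative outside $\mathcal Z_S$. For $q\in\mathcal C_S^\circ$, define
$$G_a=\sum_{\sigma:\,P_{a\sigma}q>0}\frac{(P_{a\sigma}\delta)^\top\nabla^2B(\mathbf 1)(P_{a\sigma}\delta)}{2P_{a\sigma}q},\qquad J_a=\sum_{\sigma:\,P_{a\sigma}q=0}B(P_{a\sigma}\delta).$$
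The term $G_a$ prices common signals, which move the posterior slightly. The term $J_a$ prices rare signals, which make it jump.

Set $\mathcal H(x,B)=0$ if $\mathcal C_S=\varnothing$. Otherwise, taking suprema over $q\in\mathcal C_S^\circ$ and directions $\delta$, set
$$\mathcal H(x,B)=\begin{cases}\sup\Big\{\min\limits_{a\in\mathcal O_S}\big(r_a(x,\delta)-G_a\big)\ :\ J_a\le\Delta_a(q)\ \ \forall a\in\mathcal A\Big\}&\text{(easy)},\\[3mm]\sup\Big\{\min\limits_{a\in\mathcal O_S}r_a(x,\delta)\ :\ G_a\le\Delta_a(q),\ J_a=0\ \ \forall a\in\mathcal A\Big\}&\text{(hard)}.\end{cases}\tag{3.3}$$
The constraints say that no action reveals information worth more than its gap. Note that $\mathcal H\ge0$, and that $\mathcal H=0$ when $|S|=1$.

**Definition 3.3 (Solutions).** Let $f$ be continuous on $\mathcal P(\mathcal U)$. Consider any $S$, any $x\in\mathcal P^\circ(S)$, and any test function $\phi$ at $x$ with price $B$ and $\phi(x)=f(x)$.

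- We call $f$ a *subsolution* if $\rho f(x)\le\mathcal H(x,B)$ whenever $\phi\ge f$ on $\mathcal P(S)$.
- We call $f$ a *supersolution* if it is concave and $\rho f(x)\ge\mathcal H(x,B)$ whenever $\phi\le f$ on $\mathcal P(S)$.

A *solution* of $\rho f=\mathcal H[f]$ is both.

### 3.3 Regret Upper and Lower Bounds

**Theorem 3.4.** *For every easy or hard game, $\rho f=\mathcal H[f]$ has a unique solution $f$, and the following hold.*

1. *The functions $v_T/T^\rho$ converge uniformly to $f$, and*
$$\lim_{T\to\infty}\frac{R_T}{T^\rho}=\max_{\mathcal P(\mathcal U)}f\ \in(0,\infty).$$
2. *The sets $T^{-\rho}\mathcal W_T$ converge in Hausdorff distance to $\{\omega:\langle x,\omega\rangle\ge f(x)\text{ for all }x\in\mathcal P(\mathcal U)\}$.*
3. *On every closed face of $\mathcal P(\mathcal U)$, each subsolution is at most $f$ and each supersolution is at least $f$.*

#### 3.3.1 Proof Sketch for Theorem 3.4

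With $n$ rounds left, the price of information has order $\lambda=n^\rho$. Put $\varepsilon=\lambda^{-\alpha}$ and let the adversary play $\mu_u=q+\varepsilon\delta_u$. Against action $a$, its regret gain net of the information it reveals is
$$\Delta_a(q)+\varepsilon\,r_a(x,\delta)-\lambda\varepsilon J_a-\lambda\varepsilon^2\big(G_a+o(1)\big).\tag{3.4}$$
In easy games $\lambda\varepsilon=1$, and in hard games $\lambda\varepsilon^2=1$. These two scalings give the two lines of (3.3). Equating the one-round gain with the growth $\rho n^{\rho-1}f$ of the value gives the equation.

The complete proof is in Appendix C. It shows that no other adversary does better, that the boundary causes no discontinuity, and that the equation has a comparison principle.

## 4 Interior Ties

### 4.1 Information Acquisition

Call $S$ *interior* if $\mathcal C_S$ contains a distribution of full support. Every $S$ is interior in linear bandits and in feedback graphs. In any game, the endpoints of a bounded edge of $\mathcal L$ form an interior set, because a functional exposing exactly that edge is strictly positive.

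For an allocation $n\in\mathbb R_+^{\mathcal A}$ and $q$ of full support, define the Fisher information and the Cramér–Rao variance by
$$I_{n,q}(\xi)=\sum_an_a\sum_{\sigma:\,P_{a\sigma}\ne0}\frac{(P_{a\sigma}\xi)^2}{P_{a\sigma}q},\qquad\operatorname{Var}_{n,q}(\ell)=\sup_{\xi\perp\mathbf 1}\{2\ell\xi-I_{n,q}(\xi)\}.$$
Let $M$ be a positive definite form on the zero-sum vectors of $\mathbb R^S$, with an $M$-orthonormal basis $(e^i)$. Put
$$\operatorname{var}(n,q,M)=\sum_i\operatorname{Var}_{n,q}(\ell_{e^i}),\qquad c^*(q,M)=\inf\Big\{\sum_an_a\Delta_a(q):\operatorname{var}(n,q,M)\le1\Big\}.$$

**Proposition 4.1.** *Let $S$ be interior. Let $\phi$ be a test function at $x\in\mathcal P^\circ(S)$ with price $B$, and let $M=-\nabla^2\phi(x)$. Then*
$$\mathcal H(x,B)=\begin{cases}\dfrac12\sup\limits_{q\in\mathcal C_S^\circ}\ \min\limits_{p\in\mathcal P(\mathcal A):\,\ell_p=\ell_x}\operatorname{var}(p,q,M)&\text{(easy)},\\[3mm]\sup\limits_{q\in\mathcal C_S^\circ}\sqrt{2c^*(q,M)}&\text{(hard)}.\end{cases}$$

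The program $c^*(q,M)$ has the same objective as the centered program of [ZT26], and it also constrains variances of loss differences. At a tie, the gaps of the competing actions vanish. The curvature $M$ takes over their role in setting the required accuracy.

### 4.2 Explicit Constants

For a bounded edge $[\ell_u,\ell_{u'}]$, define the worst-case cost of unit accuracy:
$$\kappa_{uu'}=\sup_{q\in\mathcal C^\circ_{\{u,u'\}}}\inf\Big\{\sum_an_a\Delta_a(q):\operatorname{Var}_{n,q}(\ell_u-\ell_{u'})\le1\Big\}.$$

**Corollary 4.2.** *Write $\mathsf c=\lim R_T/T^\rho$.*

*(a) **Two comparators.** In every hard game, $\mathsf c\ge(9\kappa_{uu'}/\pi^2)^{1/3}$ for each bounded edge. Equality holds if $|\mathcal U|=2$. In the revealing-action game, two uninformative actions have losses $(0,1)$ and $(1,0)$, and a third has losses $(1,1)$ and shows the outcome. There $\mathsf c=(9/(2\pi^2))^{1/3}$.*

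*(b) **Dynamic pricing.** Let $a,z\in\{1,2,3\}$. The signal is $\mathbf 1\{a\le z\}$. The loss is $z-a$ if $a\le z$, and $h>0$ otherwise. Then $\mathsf c=(18h^2/\pi^2)^{1/3}/(2+h)$.*

*(c) **Paid queries.** Let $z\in\{0,1\}^K$ with $K\ge2$. Arm $i$ has loss $z_i$ and shows nothing. Query $i$ has loss $1$ and shows $z_i$. Then $(3K)^{1/3}-3^{1/3}\le\mathsf c\le(3K)^{1/3}$.*

*(d) **Apple tasting.** Two actions have losses $(0,1)$ and $(1,0)$. The first shows the outcome and the second shows nothing. Then*
$$\mathsf c=2\exp\Big(-\frac12-\int_0^{e^{-1/2}}\frac{ds}{\sqrt{s^2-1-2\log s}}\Big)\approx0.71 .$$

Appendix D proves Proposition 4.1 and Corollary 4.2.

## 5 Beyond the Adversarial Regime

**Corollary 5.1.** *Every easy or hard game has a sequence of policies, one for each horizon, with both of the following guarantees.*

- *In the adversarial regime, the regret is at most $R_T+O(T^{1/3})=(\max f+o(1))\,T^\rho$.*
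- *In the stochastic regime, the regret is $O(\log T)$ for each fixed distribution under which only one action of $\mathcal U$ is optimal.*

The proof is in Appendix E. It uses detection and switching, and it does not optimize the coefficient of $\log T$.

## 6 Further Discussions

- **Oblivious adversaries.** Our lower bound uses the adversary's ability to react to past actions and signals. For oblivious adversaries, $\max f$ is an upper bound. We do not determine the constant in that model.
- **Rates.** The convergence holds for each fixed game. The proof gives no rate.
- **A fixed regularizer.** Algorithm 1 uses the regularizers $-v_n$, which approach $-n^\rho f$ after normalization. We have not shown that it remains asymptotically optimal when run with $-n^\rho f$ itself.

## A Additional Literature Review

The idea of deriving a differential equation from the recursion for a repeated game is due to Mertens and Zamir [MZ76]. De Meyer [DM96] developed it for a class of games with full monitoring. Error terms of order $n^{-1/3}$ in games with signals go back to Zamir; see [MSZ15, Chapter V].

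In online learning, Drenska and Kohn [DK20] prove convergence to a viscosity solution for prediction with expert advice. The closest work under partial feedback is [BEZ23]. It heuristically derives an equation on a space of measures for a bandit-type model, and obtains regret bounds from smooth sub- and supersolutions. It chooses the comparator in hindsight. Fixing the comparator is what makes our state finite-dimensional.

Concave potentials of the posterior, including the Tsallis potential below, were used for regret upper bounds in [LS19b]. Lemma C.4 is a variant of the information-ratio bounds there.

BOBW algorithms for partial monitoring appear in [TIH23, TI24]. Appendix E follows the detect-and-switch approach of [BS12, AC16]. Paying for delayed detection with accumulated negative regret is an idea of [AC16].

## B Proof of Proposition 3.1

Let $V_n(x)=\max\min\sum_ux_u\operatorname{Reg}_n(u)$. The maximum chooses one environment for each $u$, in which $\operatorname{Reg}_n(u)$ is evaluated. The minimum chooses a single policy.

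Such a family of environments consists of first-round laws $\mu_u$ and a family of continuations for each $(a,\sigma)$. Any dependence on the first outcome can be absorbed into a continuation's private randomness. The continuations for different $(a,\sigma)$ can be chosen separately. A best response picks $a$ and then faces the weights $x\circ P_{a\sigma}\mu$. Hence $V_{n+1}=\mathcal TV_n$, so $V_n=v_n$.

The game is finite, so the minimax theorem gives $v_n(x)=\min_{\omega\in\mathcal W_n}\langle x,\omega\rangle$. The minimum can be restricted to a bounded set. The set $\mathcal W_n$ is closed, convex and upward closed. It lies in $\mathbb R_+^{\mathcal U}$ because each $u$ is optimal for some distribution. These facts give the properties of $v_n$ and the formulas for $\mathcal W_n$ and $R_n$. Since $v_1\ge v_0$ and $\mathcal T$ is monotone, $v_{n+1}\ge v_n$.

To see that (3.2) is feasible, note that $L+\Phi_{n+1}(L)\mathbf 1\in\mathcal W_{n+1}$. Take a policy with this guarantee. Let $p$ be its first move. Let $\omega^{a\sigma}\in\mathcal W_n$ list the worst-case regrets of its continuation after $(a,\sigma)$. For all $u$ and $z$,
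$$\sum_ap_a\Big[\ell_a(z)-\ell_u(z)+\sum_\sigma P_{a\sigma}(z)\,\omega_u^{a\sigma}\Big]\le L_u+\Phi_{n+1}(L).$$
Since $\Phi_n(\omega^{a\sigma})\le0$, the choice $g(a,\sigma)=\omega^{a\sigma}-L$ satisfies (3.2).

Summing (3.2) over the rounds gives $\operatorname{Reg}_T(u)+\mathbb E[L_u+\Phi_0(L)]\le\Phi_T(0)=R_T$ for the final $L$. The bracket is nonnegative. ∎

## C Proof of Theorem 3.4

### C.1 Completion of the Proof

The operator $\mathcal T$ is monotone and commutes with restriction to a face. Since $\sum_\sigma P_{a\sigma}\mu=\mathbf 1$, it also commutes with adding a linear function. A concave homogeneous function $\chi$ is superadditive, so $\mathcal T(\psi+\chi)\le\mathcal T\psi+\chi$.

For a concave homogeneous $\phi$ that is differentiable at $y\in\mathcal P^\circ(S)$, put
$$B_{\phi,y}(w)=\langle\nabla\phi(y),y\circ w\rangle-\phi(y\circ w).$$
For a test function at $x$, the function $B_{\phi,x}$ is its price. Define the one-round value
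$$\mathsf V(y,B)=\max_\mu\min_a\Big\{r_a(y,\mu)-\sum_\sigma B(P_{a\sigma}\mu)\Big\}.$$
Euler's identity gives
$$\mathcal T(\lambda\phi)(y)=\lambda\phi(y)+\mathsf V(y,\lambda B_{\phi,y}).\tag{C.1}$$

Let $Q(w)=\sum_{u\in S}(w_u-\bar w)^2/\bar w$, where $\bar w=|w|/|S|$. This is a price. By convexity and the Hessian condition, every price is at least $\eta Q$ for some $\eta>0$.

We use three lemmas, proved in Sections C.3–C.5.

**Lemma C.1 (Equicontinuity).** *The functions $f_n=v_n/n^\rho$ are uniformly bounded and equicontinuous on $\mathcal P(\mathcal U)$.*

**Lemma C.2 (One-round limit).** *Let $x\in\mathcal P^\circ(S)$ and let $B$ be a price.*

*(a) If $\lambda\to\infty$ and $x_\lambda\to x$ in $\mathcal P(S)$, then $\lambda^\alpha\mathsf V(x_\lambda,\lambda B)_+\to\mathcal H(x,B)<\infty$. In particular, $\mathcal H(x,tB)=t^{-\alpha}\mathcal H(x,B)$ for $t>0$.*

*(b) Suppose $B\ge\eta Q$, $y\in\mathcal P^\circ(S)$ and $\max_u|y_u/x_u-1|\le\theta<1$. Then*
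$$\mathcal H(y,B)\ge(1-\theta)^2\,\mathcal H(x,B)-C_\eta\theta,$$
*where $C_\eta$ depends only on $\eta$ and the game.*

**Lemma C.3 (Comparison).** *On any closed face, every subsolution is at most every supersolution.*

*Proof of Theorem 3.4.* Let $\overline f=\limsup f_n$ and $\underline f=\liminf f_n$. Both are continuous by Lemma C.1. The function $\underline f$ is concave and nonnegative.

**Step 1: $\overline f$ is a subsolution.** Let a test function $\phi$ with price $B$ touch $\overline f$ from above at $x\in\mathcal P^\circ(S)$. We may assume that $x$ is the only contact point. Indeed, replacing $B$ by $(1-\gamma)B$ ensures this, and the scaling in Lemma C.2(a) lets us send $\gamma$ to zero afterwards.

Put $M_n=\max_{\mathcal P(S)}(f_n-\phi)$. Equicontinuity gives $\limsup M_n=0$. For each $\gamma>0$, there are arbitrarily large $n$ with
$$M_{n+1}>-\gamma\qquad\text{and}\qquad M_n\le M_{n+1}+\gamma/n .$$
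Otherwise we could work backwards from arbitrarily late times with $M_n>-\gamma$. Since $\sum1/n=\infty$, this would contradict boundedness.

Hence there is a subsequence with $M_{n+1}\to0$ and $\limsup n(M_n-M_{n+1})\le0$. Along it, the maximizers $x_n$ of $f_{n+1}-\phi$ converge to $x$, and $f_{n+1}(x_n)\to\overline f(x)$.

Apply $\mathcal T$ to $v_n\le n^\rho(\phi+M_n|\cdot|)$ and use (C.1). Since $f_{n+1}(x_n)=\phi(x_n)+M_{n+1}$, this gives
$$\big((n+1)^\rho-n^\rho\big)f_{n+1}(x_n)\le n^\rho(M_n-M_{n+1})+\mathsf V(x_n,n^\rho B_{\phi,x_n}).\tag{C.2}$$
The ratio $B_{\phi,x_n}/B$ tends to one uniformly off the ray $\mathbb R_+\mathbf 1$. Near the ray this follows from continuity of the Hessian. Away from it, it follows from uniform convergence and positivity of $B$. Multiply (C.2) by $n^{1-\rho}=(n^\rho)^\alpha$. Lemma C.2(a) and monotonicity of $\mathsf V$ in the price give $\rho\overline f(x)\le\mathcal H(x,B)$.

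**Step 2: $\underline f$ is a supersolution.** Repeat Step 1 with minima and $(1+\gamma)B$. The inequalities reverse, so along a subsequence
$$\rho\underline f(x)\ge\limsup n^{1-\rho}\,\mathsf V(x_n,n^\rho B_{\phi,x_n}).$$
Since $\underline f\ge0$, we may replace $\mathsf V$ by its positive part. Thus $\rho\underline f(x)\ge\mathcal H(x,B)$.

**Step 3: Convergence.** Lemma C.3 gives $\overline f\le\underline f$. Hence $f_n$ converges to a solution $f$, uniformly by Lemma C.1. Lemma C.3 also gives uniqueness and part 3. Proposition 3.1 gives the limits of $R_T/T^\rho$ and $T^{-\rho}\mathcal W_T$.

**Step 4: Positivity.** Take a bounded edge with endpoints $S=\{u,u'\}$. In a hard game, take one that violates the condition for being easy. Then $S$ is interior, and $\mathcal O_S$ consists of the actions on the edge.

There is a zero-sum $\xi$ with $(\ell_{u'}-\ell_u)\xi>0$. In a hard game we can also require $P_a\xi=0$ for $a\in\mathcal O_S$. At $x=(1/2,1/2)$, the direction $(t\xi,-t\xi)$ gives
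$$r_a=t(\ell_{u'}-\ell_u)\xi/2,\qquad G_a=O(t^2),\qquad J_a=0 .$$
In a hard game, also $G_a=0$ on $\mathcal O_S$. Taking $t>0$ small shows that $\mathcal H(x,B)>0$ for every price $B$. So the zero function is not a supersolution, and $\max f>0$. ∎

### C.2 Estimates for One Round

Write $\bar\mu=\sum_ux_u\mu_u$ and $\xi_u=\mu_u-\bar\mu$.

**Lemma C.4.** *Let $x\in\mathcal P(\mathcal U)$ and $\lambda>0$. Suppose that*
$$r_a(x,\mu)\ge\lambda\sum_u\sqrt{x_u}\,\|P_a\xi_u\|^2\qquad\text{for all }a.\tag{C.3}$$
*Then, for every $u\in\mathcal U$:*

1. $\min_ar_a(x,\mu)+\sum_{u'}x_{u'}\Delta_{u'}(\bar\mu)\le C\lambda^{-\alpha}$;
2. $x_u(\ell_x-\ell_u)\mu_u\le Cx_u^{1/4}\lambda^{-\alpha}$;
3. $x_u\Delta_u(\mu_u)\le C\lambda^{-\alpha}$.

*Proof.* Write $r_a=r_a(x,\mu)$, which is nonnegative by (C.3). Let $b\in\mathcal U$ be optimal for $\bar\mu$. Then $r_a=r_b+\Delta_a(\bar\mu)$. The left side of claim 1 is therefore
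$$\bar r:=\sum_ux_ur_u=\sum_ux_u(\ell_b-\ell_u)\xi_u .$$
Put $m_u=r_u$ in easy games and $m_u=1$ in hard games. Let $\bar m=\sum_ux_um_u$. Lemma 2.1, (C.3) and the bound $r_a\le C$ give
$$x_u|(\ell_{u'}-\ell_b)\xi_u|\le Cx_u^{3/4}\sqrt{m_{u'}/\lambda}\qquad(u,u'\in\mathcal U).\tag{C.4}$$
Set $u'=u$ and use $x_um_u\le\bar m$. Separately, average (C.4) over $u'\sim x$. Together these give
$$x_u|(\ell_u-\ell_b)\xi_u|+x_u|(\ell_x-\ell_b)\xi_u|\le Cx_u^{1/4}\sqrt{\bar m/\lambda}.\tag{C.5}$$
Thus $\bar r\le C\sqrt{\bar m/\lambda}$. In easy games $\bar m=\bar r$, and in hard games $\bar m=1$. In both cases, $\bar r$ and $\sqrt{\bar m/\lambda}$ are at most $C\lambda^{-\alpha}$. This proves claim 1.

Claim 2 follows from (C.5) and $(\ell_x-\ell_u)\bar\mu=\bar r-r_u\le\bar r$.

For claim 3, let $u'\in\mathcal U$ be optimal for $\mu_u$. Since $(\ell_u-\ell_{u'})\bar\mu=r_u-r_{u'}$, (C.4) and (C.5) give
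$$x_u\Delta_u(\mu_u)\le\bar r+C\sqrt{\bar m/\lambda}+\Big(C\sqrt{x_um_{u'}/\lambda}-x_ur_{u'}\Big).$$
The last bracket is at most $C/\lambda$ in easy games, by the AM–GM inequality. It is at most $C/\sqrt\lambda$ in hard games. ∎

### C.3 Proof of Lemma C.1

Let $\tau(x)=8\sum_u\sqrt{x_u|x|}$, a concave homogeneous function. For $|x|=1$, the inequality between Hellinger and total variation distances gives
$$\tau(x)-\sum_\sigma\tau(x\circ P_{a\sigma}\mu)=4\sum_u\sqrt{x_u}\sum_\sigma\Big(\sqrt{P_{a\sigma}\mu_u}-\sqrt{P_{a\sigma}\bar\mu}\Big)^2\ge\sum_u\sqrt{x_u}\,\|P_a\xi_u\|^2.$$
This has the following consequence.

$(\ast)$ *Suppose $\psi-\lambda\tau$ is concave and homogeneous, $|x|=1$, and $D:=\mathcal T\psi(x)-\psi(x)>0$. Then a maximizing $\mu$ satisfies (C.3), and $D\le\min_ar_a\le C\lambda^{-\alpha}$.*

By $(\ast)$ and induction, $v_n\le\lambda\tau+Cn\lambda^{-\alpha}|\cdot|$. Taking $\lambda=n^\rho$ proves uniform boundedness.

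**Deleting one coordinate.** Fix $j\in\mathcal U$, and let $x^-$ be $x$ with its $j$th coordinate set to zero. Put $\psi_n(x)=v_n(x^-)+\lambda\tau(x)$. We claim that
$$\mathcal T\psi_n(x)\le\psi_{n+1}(x)+Cx_j^{1/4}\lambda^{-\alpha}\qquad(|x|=1).\tag{C.6}$$
Let $D=\mathcal T\psi_n(x)-\psi_n(x)$ and $s=x_j$. If $D\le0$, the claim follows from $v_n\le v_{n+1}$. Otherwise $(\ast)$ applies to a maximizing $\mu$. This settles the case $s=1$.

For $s<1$, put $y=x^-/(1-s)$ and $\mu'_u=(1-s)\mu_u+s\mu_j$. Then
$$r_a(x,\mu)=r_a(y,\mu')+s(\ell_y-\ell_j)\mu_j,\qquad y\circ P_{a\sigma}\mu'=x^-\circ P_{a\sigma}\mu+s(P_{a\sigma}\mu_j)\,y .$$
Superadditivity of $v_n$ gives
$$\sum_\sigma v_n(x^-\circ P_{a\sigma}\mu)-v_n(x^-)\le\sum_\sigma v_n(y\circ P_{a\sigma}\mu')-v_n(y).$$
The contribution of $\tau$ to $D$ is nonpositive. Dropping it and minimizing over $a$ yields
$$D\le v_{n+1}(y)-v_n(y)+s(\ell_y-\ell_j)\mu_j .$$
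Multiply by $1-s$ and add $sD$ to both sides:
$$D\le v_{n+1}(x^-)-v_n(x^-)+s(\ell_x-\ell_j)\mu_j+sD .$$
Claim 2 of Lemma C.4 and $(\ast)$ now give (C.6).

The function $\chi(x)=x_j^{1/4}|x|^{3/4}$ is concave and homogeneous. By (C.6) and induction, $v_n\le\psi_n+Cn\lambda^{-\alpha}\chi$ for every $\lambda>0$. Optimizing $\lambda$ at each point gives
$$f_n(x)\le f_n(x^-)+Cx_j^{\rho/4}\qquad(|x|\le1).\tag{C.7}$$

**A modulus of continuity.** Let $x,y\in\mathcal P(\mathcal U)$ satisfy $\|x-y\|_\infty\le\gamma^2$, with $0<\gamma<1$. Delete all coordinates of $x$ below $\gamma$ to obtain $x'$. Then $(1-\gamma)x'\le y$. By (C.7), monotonicity and homogeneity,
$$f_n(x)\le f_n(y)/(1-\gamma)+C\gamma^{\rho/4}.$$
Together with uniform boundedness, this proves equicontinuity. ∎

### C.4 Proof of Lemma C.2

Put $\varepsilon=\lambda^{-\alpha}$ and
$$\Gamma_a(\mu)=r_a(x_\lambda,\mu)-\lambda\sum_\sigma B(P_{a\sigma}\mu).$$
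For $w\in[0,1]^S$, we have $Q(w)\ge\frac12\max_{u,u'}(w_u-w_{u'})^2$. So if $B\ge\eta Q$ and $\min_a\Gamma_a(\mu)\ge0$, then (C.3) holds with $\eta\lambda/C$ in place of $\lambda$. In particular, $\mathsf V(x_\lambda,\lambda B)_+=O(\varepsilon)$.

**Lower bound in (a).** There is nothing to prove if $\mathcal C_S=\varnothing$. Otherwise, take $(q,\delta)$ feasible in (3.3) and $t\in(0,1)$. For large $\lambda$, each $\mu_u=q+t\varepsilon\delta_u$ is a probability vector. Taylor expansion gives (3.4) for $\Gamma_a(\mu)$, with $t\delta$ in place of $\delta$.

If $a\notin\mathcal O_S$, then $\liminf\Gamma_a\ge(1-t)\Delta_a(q)>0$. If $a\in\mathcal O_S$, feasibility gives $J_a=0$, and there are two cases.

- In an easy game, $\Gamma_a/\varepsilon\to t\,r_a(x,\delta)-t^2G_a$.
- In a hard game, also $G_a=0$. Thus every $P_{a\sigma}\delta$ is a multiple of $\mathbf 1$, and the information cost is exactly zero. Hence $\Gamma_a/\varepsilon\to t\,r_a(x,\delta)$.

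Letting $t\uparrow1$ gives $\liminf\mathsf V_+/\varepsilon\ge\mathcal H(x,B)$. In particular, $\mathcal H$ is finite.

**Upper bound in (a).** Consider a subsequence on which $\mathsf V/\varepsilon\to h>0$, with maximizers $\mu$. By claim 1 of Lemma C.4, $\Delta_u(\bar\mu)=O(\varepsilon)$ for all $u\in S$. Along a further subsequence, $\bar\mu$ therefore converges to a point of $\mathcal C_S$.

*Step 1: move to the relative interior.* Fix $q^\circ\in\mathcal C_S^\circ$ and $\gamma\in(0,1)$. Replace each $\mu_u$ by $(1-\gamma)\mu_u+\gamma q^\circ$. Each $\Gamma_a$ is concave, and it is nonnegative at the constant family $q^\circ$. The new family therefore satisfies
$$\min_a\Gamma_a(\mu)\ge\big((1-\gamma)h+o(1)\big)\varepsilon,\qquad\bar\mu\to q\in\mathcal C_S^\circ .$$
Lemma C.4 still applies to it.

*Step 2: find the scale.* Hoffman's bound [Hof52] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $q_\lambda\in\mathcal C_S$ with $\bar\mu-q_\lambda=O(\varepsilon)$. For $a\in\mathcal O_S$, we then have
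$$r_a(x_\lambda,\mu)=\min_br_b(x_\lambda,\mu)+\Delta_a(\bar\mu)=O(\varepsilon).$$
Let $N=\mathcal O_S$ in easy games and $N=\mathcal A$ in hard games. By (C.3),
$$\|P_a\xi_u\|=O\big(\sqrt{r_a(x_\lambda,\mu)/\lambda}\big)=O(\varepsilon)\qquad(a\in N,\ u\in S).$$
For $z\notin\mathcal Z_S$, we also have $0\le\mu_u(z)\le\bar\mu(z)/x_{\lambda,u}=O(\varepsilon)$.

*Step 3: remove the irrelevant component.* Let $\Pi$ be the orthogonal projection onto
$$E=\{\xi:\ \operatorname{supp}\xi\subseteq\mathcal Z_S,\ P_a\xi=0\text{ for all }a\in N\}.$$
Step 2 gives $\xi_u-\Pi\xi_u=O(\varepsilon)$. Vectors in $E$ have zero sum. Hence
$$\delta^\lambda_u=(\mu_u-\Pi\xi_u-q_\lambda)/\varepsilon$$
defines a bounded sequence of directions. Pass to a subsequence with $\delta^\lambda\to\delta$.

Lemma 2.1, applied at $q$, shows that $\ell_u-\ell_{u'}$ vanishes on $E$ for $u,u'\in S$. Also $\sum_ux_{\lambda,u}\Pi\xi_u=0$. Therefore
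$$r_a(x_\lambda,\mu)=\Delta_a(q_\lambda)+\varepsilon\,r_a(x_\lambda,\delta^\lambda)\qquad\text{for every }a.\tag{C.8}$$

*Step 4: pass to the limit.* If $P_{a\sigma}q=0$, then $P_{a\sigma}$ vanishes on $\mathcal Z_S$, so $P_{a\sigma}\mu=\varepsilon P_{a\sigma}\delta^\lambda$. If $a\in N$, then $P_{a\sigma}\mu=(P_{a\sigma}q_\lambda)\mathbf 1+\varepsilon P_{a\sigma}\delta^\lambda$ for every $\sigma$. Dropping the remaining nonnegative costs gives
$$\big((1-\gamma)h+o(1)\big)\varepsilon\le\Delta_a(q_\lambda)+\varepsilon r_a(x_\lambda,\delta^\lambda)-\lambda\varepsilon J_a(\delta^\lambda)-\mathbf 1\{a\in N\}\,\lambda\varepsilon^2\big(G_a(q,\delta)+o(1)\big).$$

- In an easy game, $\lambda\varepsilon=1$, so the limit gives $J_a(\delta)\le\Delta_a(q)$ for all $a$. For $a\in\mathcal O_S$, drop $J_a$ and divide by $\varepsilon$. This gives $(1-\gamma)h\le r_a(x,\delta)-G_a$.
- In a hard game, $\lambda\varepsilon\to\infty$ and $\lambda\varepsilon^2=1$. Thus $J_a(\delta)=0$ and $G_a\le\Delta_a(q)$ for all $a$. For $a\in\mathcal O_S$, (C.8) and $\Gamma_a\le r_a(x_\lambda,\mu)$ give $(1-\gamma)h\le r_a(x,\delta)$.

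In both cases $(1-\gamma)h\le\mathcal H(x,B)$. Letting $\gamma\downarrow0$ proves (a).

**Proof of (b).** Assume $\mathcal H(x,B)>0$, since otherwise the claim is trivial. Let $\mu$ attain $\mathsf V(x,\lambda B)>0$. Since $(\ell_a-\ell_u)\mu_u=\Delta_a(\mu_u)-\Delta_u(\mu_u)$ and gaps are nonnegative,
$$r_a(y,\mu)\ge(1-\theta)\,r_a(x,\mu)-2\theta\sum_ux_u\Delta_u(\mu_u).$$
Claim 3 of Lemma C.4 then gives
$$\mathsf V\big(y,(1-\theta)\lambda B\big)\ge(1-\theta)\mathsf V(x,\lambda B)-C_\eta\theta\lambda^{-\alpha}.$$
Multiply by $((1-\theta)\lambda)^\alpha$, apply (a), and use $\alpha\le1$. ∎

### C.5 Proof of Lemma C.3

We use two standard facts; see the appendix of [CIL92].

- *Alexandrov's theorem.* A concave function has a second-order Taylor expansion almost everywhere.
- *Jensen's lemma.* Let $F$ be continuous on a simplex and locally semiconvex in its interior. Suppose its maximum exceeds all its boundary values. Then, for each $\gamma>0$, the points that maximize $F-\Lambda$ for some linear $\Lambda$ of norm at most $\gamma$ form a set of positive measure.

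The second fact holds in this global form because, for small $\gamma$, the slope $\nabla F$ is locally Lipschitz on that set and its image contains a ball.

Let $g$ be a subsolution and $f$ a supersolution, and suppose $\max(g-f)>0$. Choose a minimal $S$ such that this maximum is attained in $\mathcal P(S)$. At vertices $g\le0\le f$, so $|S|\ge2$. From now on we work on this face. Fix $\beta>0$ so small that $g-f-\beta\tau$ has a positive maximum $m$, attained only in $\mathcal P^\circ(S)$.

**Step 1: doubling.** For large $k$, put
$$D(x,y)=\sum_u(\sqrt{x_u}-\sqrt{y_u})^2,\qquad g_k(y)=\max_{x\in\mathbb R_+^S}\{g(x)-kD(x,y)\}.$$
The function $g_k$ is homogeneous. For $|y|=1$, we have $D(x,y)\ge(\sqrt{|x|}-1)^2$. So the maximizers are bounded and satisfy $D(x,y)=O(1/k)$. It follows that $g_k\to g$ uniformly on $\mathcal P(S)$. As a supremum of functions with locally uniformly bounded Hessians, $g_k$ is locally semiconvex in $\mathcal P^\circ(S)$.

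Apply Jensen's lemma to $g_k-f-\beta\tau$, and Alexandrov's theorem to $f$. For each large $k$, we obtain a point $y$ with four properties:

- it lies in a compact subset of $\mathcal P^\circ(S)$ that does not depend on $k$;
- $f$ has a second-order expansion at $y$;
- $g_k(y)\ge f(y)+m/2$;
- $g_k-f-\beta\tau$ is bounded above on $\mathbb R_+^S$ by a linear function, with equality at $y$.

Let $x$ attain $g_k(y)$. Then $x-y\to0$ as $k\to\infty$.

The key point is that $D(x\circ w,y\circ w)$ is linear in $w$. Since $g(x\circ w)\le g_k(y\circ w)+kD(x\circ w,y\circ w)$, there is a linear $\Lambda$ such that
$$g(x\circ w)\le\Lambda(w)-B_{f,y}(w)-\beta B_{\tau,y}(w)\qquad(w\in\mathbb R_+^S),\tag{C.9}$$
with equality at $w=\mathbf 1$. Strong concavity of $\tau$ on the simplex gives $\beta B_{\tau,y}\ge2\eta Q$, where $\eta>0$ does not depend on $k$.

**Step 2: inserting a price.** There is a price $B$ with
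$$B_{f,y}+\eta Q\le B\le B_{f,y}+2\eta Q .\tag{C.10}$$
To construct it, work on the slice $\bar w=1$. Put $B_0=B_{f,y}+\eta Q$, and let $T_0$ be its second-order Taylor polynomial at $\mathbf 1$. Choose $s>0$ such that $|B_0-T_0|\le\eta Q/8$ wherever $Q\le s$. Define
$$B=\begin{cases}\max\{T_0+\eta Q/2,\ B_0+\eta(Q-s/8)\}&\text{where }Q\le s,\\ B_0+\eta(Q-s/8)&\text{where }Q>s.\end{cases}$$
The first entry of the maximum is larger near $\mathbf 1$. The second is larger where $s/3<Q\le s$. Thus $B$ is convex, is a positive definite quadratic near $\mathbf 1$, and satisfies (C.10). Extend it homogeneously.

**Step 3: the contradiction.** By (C.10), a test function with price $B$ touches $f$ from below at $y$. By (C.9) and (C.10), a test function with price $B/|x|$ touches $g$ from above at $x/|x|$. Using the scaling in Lemma C.2(a), we obtain
$$\rho f(y)\ge\mathcal H(y,B),\qquad\rho g(x)\le|x|^{1+\alpha}\,\mathcal H(x/|x|,B).$$
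Since $B\ge\eta Q$, Lemma C.2(b) now gives $g(x)\le f(y)+o(1)$ as $k\to\infty$. This contradicts $g(x)\ge g_k(y)\ge f(y)+m/2$. ∎

## D Proofs of Proposition 4.1 and Corollary 4.2

### D.1 Proof of Proposition 4.1

Here $J_a=0$, and directions have no sign constraints. Write
$$\bar\delta=\sum_ux_u\delta_u,\qquad x_u(\delta_u-\bar\delta)=-\sum_ie_u^i\,\xi_i .$$
The vectors $\bar\delta$ and $\xi_i$ range freely over the zero-sum vectors. Since $\nabla^2\phi(x)x=0$, substitution gives
$$r_a(x,\delta)=(\ell_a-\ell_x)\bar\delta+\sum_i\ell_{e^i}\xi_i,\qquad\sum_an_aG_a=\frac12\sum_iI_{n,q}(\xi_i).$$

In an easy game, replace the minimum over $\mathcal O_S$ by a minimum over $p\in\mathcal P(\mathcal O_S)$. The minimax theorem exchanges it with the supremum over $\delta$. The supremum over $\bar\delta$ is finite only if $\ell_p-\ell_x$ is constant. Pairing with $q$ shows that this constant is zero. Conversely, $\ell_p=\ell_x$ forces $p$ to be supported in $\mathcal O_S$. The supremum over the $\xi_i$ is $\operatorname{var}(p,q,M)/2$.

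In a hard game, $\bar\delta=0$ is optimal because $S\subseteq\mathcal O_S$. The objective does not depend on components of $\xi_i$ that are invisible to all actions. Modulo these components, the feasible set is compact. Relax each constraint by $\gamma>0$, apply Lagrange duality under Slater's condition, and let $\gamma\downarrow0$. The value for fixed $q$ is
$$\inf_{n\ge0}\Big\{\sum_an_a\Delta_a(q)+\frac12\operatorname{var}(n,q,M)\Big\}.$$
Since $\operatorname{var}(tn,q,M)=\operatorname{var}(n,q,M)/t$, optimizing the scale of $n$ gives $\sqrt{2c^*(q,M)}$. ∎

### D.2 Proof of Corollary 4.2

On interior faces, $\mathcal H$ is nonincreasing in $M$. Consider a continuous concave function that is $C^2$ with negative definite Hessian on each open face. It is a subsolution or supersolution as soon as the corresponding inequality holds pointwise on each face, including the vertices. We combine this observation with part 3 of Theorem 3.4.

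**(a)** Parametrize the edge by $x=(t,1-t)$ and write $\kappa=\kappa_{uu'}$. If $\kappa=0$, then $f=0$ on the edge. Otherwise the equation is $\frac23f=\sqrt{2\kappa/(-f'')}$, that is,
$$f^2f''=-9\kappa/2,\qquad f(0)=f(1)=0 .$$
The cycloid
$$t=\frac{\vartheta-\sin\vartheta}{2\pi},\qquad f=\frac{c\,(1-\cos\vartheta)}2\qquad(0\le\vartheta\le2\pi)$$
satisfies $f^2f''=-\pi^2c^3/2$. It is therefore the solution when $c^3=9\kappa/\pi^2$, and its maximum is $c$.

In the revealing-action game, the only tie is $q=(1/2,1/2)$. An observation has gap $1/2$ and variance $1$, so $\kappa=1/2$.

**(b)** The loss vectors are $(0,1,2)$, $(h,0,1)$ and $(h,h,0)$. They are affinely independent and tie at $q=(1+h,\,h,\,h^2)/(1+h)^2$. So all three are vertices, all pairs are edges, and every $S$ is interior.

Unless $S=\{1,3\}$, the loss differences within $S$ lie in the span of the signals of $\mathcal O_S$. Hence $\mathcal H=0$ on those faces. In particular, $f=0$ on the other two edges.

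Suppose $\max f$ exceeded all values of $f$ on the boundary of the triangle. Then, for small $\beta$, a function $\beta\tau+\text{const}$ would touch $f$ from above at an interior point with $f>0$. This contradicts $\mathcal H=0$. So $\max f$ is attained on the edge $\{1,3\}$.

On $\mathcal C_{\{1,3\}}$, the quantity $y=q_2+q_3$ ranges over $[h/(2+h),\,h/(1+h)]$, and $\Delta_2=h-(1+h)y$. Moreover,
$$\operatorname{Var}_{n,q}(\ell_1-\ell_3)=\frac{y(1-y)}{n_2}+\frac{(1+h)^2q_3(1-q_3)}{n_3}.$$
The mass $n_3$ is free, so $\kappa_{13}=\sup_y\,y(1-y)\big(h-(1+h)y\big)$. This expression decreases on the stated interval. Thus $\kappa_{13}=2h^2/(2+h)^3$, and the calculation in (a) gives the constant.

**(c)** At a tie, the arms in $S$ have a common mean $m\in(0,1)$, and every such $m$ occurs. A query of such an arm has gap $1-m$ and variance $m(1-m)$. Put $H=\sum_ie^i(e^i)^\top$. The Cauchy–Schwarz inequality gives
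$$c^*(q,M)=m(1-m)^2\Big(\sum_{u\in S}\sqrt{H_{uu}}\Big)^2 .$$
Since $\max_mm(1-m)^2=4/27$, the equation is
$$f=\sqrt{2/3}\,\sum_{u\in S}\sqrt{H_{uu}}.\tag{D.1}$$
Let $g(x)=k\sum_ux_u^{2/3}$ on the simplex, with $k=3^{1/3}$. For this function,
$$H_{uu}=h_u\Big(1-h_u\Big/\sum_{u'}h_{u'}\Big),\qquad h_u=\frac{9x_u^{4/3}}{2k}.$$
Note that $\sqrt{2h_u/3}=kx_u^{2/3}\le k$. Since $1-s\le\sqrt{1-s}\le1$ on $[0,1]$, the right side of (D.1) lies between $g-k$ and $g$. So $g-k$ is a subsolution and $g$ is a supersolution. Finally, $\max g=(3K)^{1/3}$.

**(d)** Let $t$ be the weight of the informative action. The constraint $\ell_p=\ell_x$ forces $p=x$, and the variance of the loss difference is $1/t$. The equation is
$$ff''=-1/t,\qquad f(0)=f(1)=0 .$$
Put $W(s)=\sqrt{s^2-1-2\log s}$ and $I(s)=\int_0^s dr/W(r)$ for $s\in(0,1)$. Then $I$ increases from $0$ to $\infty$. Define
$$t=e^{-2I(s)},\qquad f=2s\,e^{-I(s)}.$$
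Differentiation gives $f'=(s-W)/\sqrt t$ and $f''=-1/(2st^{3/2})$. So this is the solution. Its maximum occurs where $W(s)=s$, that is, at $s=e^{-1/2}$. ∎

## E Proof of Corollary 5.1

To *explore* means to play a uniformly random action. The span assumption gives statistics $g_u$ of the action and signal such that, in an exploration round,
$$\mathbb E[g_u-g_{u'}\mid z]=\ell_u(z)-\ell_{u'}(z),\qquad|g_u-g_{u'}|\le G,$$
where $G$ depends only on the game. Let $T\ge2$ and $N=\lceil T^{1/3}\rceil$. To *switch* means to run Algorithm 1 for the remaining rounds.

The policy switches as soon as it has explored $N$ times. Until then, it proceeds in two stages.

1. Explore until the first $k$ at which some $b\in\mathcal U$ has an average of $g_u-g_b$ of at least $2w_k$ for every $u\ne b$. Here $w_k=2G\sqrt{\log T/k}$. Put $w=w_k$ and $\eta=w/(11G^2)$.
2. Set $D_u=N$ for each $u\ne b$. In each round, put $D=\min_uD_u$, and switch if $\eta D<1$. Otherwise, with probability $1/(\eta D)$, explore and add $\eta D(g_u-g_b)$ to each $D_u$. With the remaining probability, play $b$.

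**Adversarial regime.** The stopping rule gives $w\le G/2$, so $\eta G\le1/22$. Hence every $D_u$ stays positive. Its conditional expected increment is $\ell_u(z_t)-\ell_b(z_t)$. During stage 2, the expected total loss of $b$ therefore exceeds that of $u$ by at most $N$. Exploration costs $O(N)$ in total. After a switch, the conditional regret is at most $R_T$, by Proposition 3.1.

**Stochastic regime.** Let $\Delta$ be the least positive gap in $\mathcal U$. By Hoeffding's inequality, with probability $1-O(1/T)$ all pairwise averages in stage 1 are within $w_k$ of their means. On this event, for large $T$, stage 1 lasts $O(\log T)$ rounds. It finds the optimal $b$ and gives $\Delta/5\le w\le\Delta$.

Index stage 2 by its explorations, continuing the update indefinitely for the analysis. Let $Y=\sum_uD_u^{-6}$. For $|y|\le1/22$, we have $(1+y)^{-6}\le1-6y+32y^2$. So one exploration multiplies the conditional mean of $D_u^{-6}$ by at most $1-3\eta wD/D_u$. It follows that
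$$\mathbb E[Y_{j+1}\mid\text{past}]\le\big(1-3\eta w/|\mathcal U|\big)\,Y_j .$$
The maximal inequality for nonnegative supermartingales has two consequences.

- The probability that $\eta D$ ever falls below one is at most $|\mathcal U|(\eta N)^{-6}=O(T^{-2})$.
- For some $j_0=O(\log T)$, with probability $1-O(1/T)$ we have $D\ge T^2$ after every exploration from the $j_0$th on.

While $D\ge T^2$, the probability of any further exploration is at most $1/(\eta T)$. Thus, with probability $1-O(1/T)$, the policy never switches and plays $b$ in all but $O(\log T)$ rounds. Its regret is $O(\log T)$. ∎
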